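# LINEAR RECOVERY IN CAPACITY-LIMITED LEJEPA BY RESCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of capacity-limited LeJEPA shows that a Gaussian representation whose span is closed under the latent transition must be linear, and that alignment then selects the slowest latent directions. The known proof expands the representation in Hermite polynomials, shows that the expansion is finite, and rules out nonlinear polynomials by a tail estimate. We give a short proof that needs none of these steps. We track the mean of a representation coordinate as the latent state is shifted. Gaussianity bounds this mean by the length of the shift, closure makes it satisfy a scaling law, and iterating the law shows that it is linear. We also simplify the accompanying stability theorem by replacing its generator calculus and perturbation estimates with one orthogonal decomposition. Both theorems are proved in full, and the stability bound is at least as strong as the original.

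## 1 INTRODUCTION

LeJEPA trains an encoder to agree on correlated observations while keeping its output distribution isotropic Gaussian (Balestriero & LeCun, 2025). In a Gaussian latent model with equal transition rates and matching dimensions, this objective recovers the latent state up to rotation (Klindt et al., 2026). With unequal rates and fewer output coordinates, it can instead spend several coordinates on one slow variable.

Anonymous (2027) removes this failure by adding a conditional-mean constraint. Their main result, Theorem 3, identifies the feasible representations as linear maps onto invariant latent subspaces and determines which ones alignment selects. Their Theorem 4 treats approximate constraints. Both proofs work through the full nonlinear spectrum of the transition operator. We show that exact recovery does not require knowing this spectrum.

This paper makes two contributions.

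1. We prove exact recovery from Jensen's inequality, the chain rule, and uniqueness of the Laplace transform. The whole analytic argument is Lemma A.1.
2. We prove stable recovery from a fourth moment inequality that holds without error terms on a whole band of transition eigenvalues.

No result of Anonymous (2027) is assumed.

## 2 Background and Motivation

The existing proof of exact recovery constructs the Hermite basis, proves it complete, and computes the transition eigenvalues. Positivity of the representation's transition matrix and finiteness of the eigenspaces then make each coordinate a polynomial. Finally, integration over a cone shows that a nonlinear polynomial cannot have a Gaussian law (Anonymous, 2027, Appendices A, C.1 and D.3). Wang & Gao (2026) take the same polynomial route for jointly Gaussian pairs of embeddings. These are the closest proofs we know. We keep the rotation that reduces the problem to one coordinate. Our last step, Laplace uniqueness, is the fact that the original proof uses to establish completeness of its basis.

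The tools we use in between are classical. The mean under a Gaussian shift is the Segal-Bargmann transform at real arguments (Bargmann, 1961). Our growth bound is an instance of the duality between sub-Gaussian tails and relative entropy (Bobkov & Götze, 1999). Iterating a scaling law toward its fixed point is the usual treatment of Schröder's functional equation. Our contribution is to combine them, iterating outward in slow directions and inward in the others.

For stability, Anonymous (2027) uses a generator calculus of the kind developed by Ledoux (2012) and Azmoodeh et al. (2014), then repeats it with error terms for approximate eigenfunctions. We return to the computation of Nualart & Peccati (2005), which splits off the top part of the square of a fixed-degree Hermite expansion. We observe that this splitting stays orthogonal on a narrow spectral band, even when degrees are mixed. The product identity we need is a form of the differential identities of Beauzamy & Dégot (1995), and we include its proof. The surrounding steps of truncation, moment transfer and polar decomposition follow Anonymous (2027), as does the idea of a rapidly oscillating counterexample.

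## 3 SETUP

We use the model of Anonymous (2027). Let $Z,\eta\sim\mathcal N(0,I_d)$ be independent, and let

$$Z'=RZ+(I_d-R^2)^{1/2}\eta,\qquad R=\mathrm{diag}(\rho_1,\dots,\rho_d),\qquad 1>\rho_1\ge\dots\ge\rho_d>0.$$

The pair $(Z,Z')$ is exchangeable, and its transition operator is $(Tq)(z)=\mathbb E\,q(Rz+(I_d-R^2)^{1/2}\eta)$. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and $L^p$ norms under the law of $Z$.

The observation $X$ generates the same sigma-algebra as $Z$ up to null sets. A representation is therefore a measurable map $h:\mathbb R^d\to\mathbb R^m$, where $1\le m<d$. All representations are standardized, meaning $\mathbb Eh(Z)=0$ and $\mathbb E[h(Z)h(Z)^\top]=I_m$. Put

$$B_h=\mathbb E[h(Z')h(Z)^\top],\qquad L(h)=\mathbb E|h(Z')-h(Z)|^2=2m-2\operatorname{tr}B_h.$$

Here $L$ is the alignment loss, and $B_h$ is symmetric by exchangeability. The zero conditional mean (ZCM) constraint is $\mathbb E[h(Z')-B_hh(Z)\mid X]=0$. Since conditioning on $X$ is conditioning on $Z$, it says that the closure defect

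$$\epsilon_h=\|Th-B_hh\|_2^2$$

vanishes.

## 4 Rescaling and Linear Recovery

We state both recovery theorems and outline their proofs. The appendices contain the complete arguments.

### 4.1 Shifted Means and Exact Recovery

**Theorem 1** (Exact recovery and selection; Anonymous, 2027, Theorem 3)**.**

*(i) Structure. A representation satisfies $h(Z)\sim\mathcal N(0,I_m)$ and $\epsilon_h=0$ if and only if $h(Z)=AZ$ almost surely, where $AA^\top=I_m$ and $\mathrm{row}(A)$ is $R$-invariant. In that case $AR=B_hA$.*

*(ii) Selection. Within this family, the minimizers of $L$ are exactly the maps $AZ$ with $AA^\top=I_m$ and*

$$\mathrm{span}\{e_i:\rho_i>\rho_m\}\subseteq\mathrm{row}(A)\subseteq\mathrm{span}\{e_i:\rho_i\ge\rho_m\}.\tag{1}$$

*If $\rho_m>\rho_{m+1}$, these are the maps $QZ_{1:m}$ with $Q\in O(m)$.*

*Proof sketch.* After an output rotation, each coordinate $u$ is standard Gaussian and satisfies $Tu=\beta u$. Its shifted mean $F(t)=\mathbb E\,u(Z+t)$ obeys

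$$F(Rt)=\beta F(t),\qquad |F(t)|\le|t|.$$

Iterating outward shows that $F$ vanishes on the span of the directions with $\rho_i>|\beta|$. Iterating inward shows that its partial derivatives in the other directions are constant. So $F$ is linear, and hence so is $u$. Selection then amounts to choosing the $m$ largest rates. See Appendix A.

Each constraint is used once. Closure gives the scaling law, and Gaussianity gives the growth bound.

### 4.2 Spectral Bands and Stable Recovery

Let $M_h=\mathbb E[h(Z)Z^\top]$. The nonlinear energy of $h$ and its squared distance from the standardized linear maps are

$$s(h)=\|h-M_hZ\|_2^2=m-\|M_h\|_F^2,\qquad D_{\rm lin}(h)=\inf_{AA^\top=I_m}\|h-AZ\|_2^2.$$

To allow a direct comparison, we keep the moment constants of Anonymous (2027). For $b>0$ and the normalized Hermite polynomials $\psi_\alpha$, set

$$K=\Big\lfloor\frac{\log(2/b)}{\log(1/\rho_1)}\Big\rfloor,\qquad M^2=\sum_{1\le|\alpha|\le K}\|\psi_\alpha\|_6^2,\qquad D=M^3+M^2\kappa+M\kappa^2+\kappa^3,$$

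where $|\alpha|=\sum_i\alpha_i$ and $\kappa=15^{1/6}=\|Z_1\|_6$.

**Theorem 2** (Stable recovery; Anonymous, 2027, Theorem 4)**.**

*(a) Necessity of a floor. In every model there are representations $h_n$ with $h_n(Z)\sim\mathcal N(0,I_m)$, $\epsilon_{h_n}\to0$ and $B_{h_n}\to0$, for which $s(h_n)=m$ and $D_{\rm lin}(h_n)=2m$.*

*(b) Near linearity. If $B_h\succeq bI_m$ with $b>0$, $\epsilon_h\le\epsilon$, and $W_2(\mathrm{Law}(h(Z)),\mathcal N(0,I_m))\le\delta$, then $D_{\rm lin}(h)\le2s(h)$ and*

$$s(h)\le S:=\frac{3m}{4}\sqrt{dD\Big(\delta+\frac{2\sqrt{\epsilon/m}}{b(1-\rho_1)}\Big)}.\tag{2}$$

*In particular, $s(h)=O(\delta^{1/2}+\epsilon^{1/4})$ for fixed $d,m,R,b$.*

*Proof sketch.* For (a), multiply $Z_{1:m}$ by a rapidly alternating sign that depends on the unused variable $Z_d$. For (b), project each rotated coordinate onto a band of eigenvalues whose endpoints have ratio greater than $\rho_1$. The square of the projection splits orthogonally into its Wick square and a remainder. This bounds nonlinear energy by the square root of the excess fourth moment, which is small near a Gaussian law. See Appendix B.

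The original statement assumes $\epsilon<b^2/8$ and has a different explicit bound $S_G$. Appendix B.4 checks that $\min\{m,S\}\le S_G$, so Theorem 2 implies that statement with its constants.

## 5 Conclusion

Exact linear recovery follows from a scaling law and a growth bound for the shifted mean of the representation. The transition spectrum enters only in the quantitative theorem, where orthogonality on a spectral band replaces the analysis of approximate generator eigenfunctions.

## A Exact Recovery

### A.1 Gaussian Eigenfunctions

We use the Gaussian shift formula $\mathbb E\,q(Z+t)=\mathbb E[q(Z)e^{t\cdot Z-|t|^2/2}]$. We also use uniqueness of the Laplace transform: if $q\in L^2$ and $\mathbb E[q(Z)e^{t\cdot Z}]=0$ for all $t\in\mathbb R^d$, then $q(Z)=0$ almost surely.

**Lemma A.1** (Gaussian eigenfunctions are linear)**.** *If $u(Z)\sim\mathcal N(0,1)$ and $Tu=\beta u$ for some $\beta\in\mathbb R$, then $u(Z)=a\cdot Z$ almost surely for some $a\in\mathbb R^d$.*

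*Proof.* Let

$$F(t)=\mathbb E\,u(Z+t)=\mathbb E\big[u(Z)e^{t\cdot Z-|t|^2/2}\big].$$

Since $u\in L^2$, dominated convergence in the last expression shows that $F$ is continuously differentiable. Shifting $Z$ by $t$ shifts $Z'$ by $Rt$, so

$$\beta F(t)=\mathbb E\,(Tu)(Z+t)=\mathbb E\,u(Z'+Rt)=F(Rt).$$

For every real $c$, the shift formula and Jensen's inequality give

$$e^{c^2/2}=\mathbb E\,e^{cu(Z)}=\mathbb E\,e^{cu(Z+t)-t\cdot Z-|t|^2/2}\ge e^{cF(t)-|t|^2/2}.$$

Taking $c=F(t)$ yields $|F(t)|\le|t|$.

Call an index $i$ *slow* if $\rho_i>|\beta|$. If $t$ is supported on slow indices, then as $n\to\infty$,

$$|F(t)|=|\beta^nF(R^{-n}t)|\le|\beta^nR^{-n}t|\to0.$$

If $i$ is not slow, then $|\beta|\ge\rho_i>0$. Differentiating $F(t)=\beta^{-n}F(R^nt)$ gives, for every $t$,

$$|\partial_iF(t)-\partial_iF(0)|=(\rho_i/|\beta|)^n\,\big|(\partial_iF)(R^nt)-\partial_iF(0)\big|\to0,$$

because $R^nt\to0$. Thus $F$ vanishes on the span of the slow directions and has constant partial derivatives in all other directions. Hence $F(t)=a\cdot t=\mathbb E[a\cdot(Z+t)]$ for some $a$. Laplace uniqueness, applied to $u(z)-a\cdot z$, finishes the proof. □

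### A.2 Proof of Theorem 1

(i) Suppose $h(Z)\sim\mathcal N(0,I_m)$ and $Th=B_hh$. Choose $U\in O(m)$ with $UB_hU^\top$ diagonal. Lemma A.1 applies to each coordinate of $Uh$, so $h(Z)=AZ$, and standardization gives $AA^\top=I_m$.

Any map $h(Z)=AZ$ with $AA^\top=I_m$ is standard Gaussian and has $Th=ARZ$ and $B_h=ARA^\top$. For such a map, ZCM is the equation $AR=B_hA$, or $AR=AR\,A^\top A$. Since $A^\top A$ projects onto $\mathrm{row}(A)$, this holds exactly when $\mathrm{row}(A)$ is $R$-invariant. Both directions follow.

(ii) An invariant subspace has an orthonormal basis of eigenvectors of $R$. So $\operatorname{tr}B_h=\operatorname{tr}(ARA^\top)$ is a sum of $m$ rates, each used at most as often as its multiplicity. The sum is largest exactly when these rates are $\rho_1,\dots,\rho_m$, which is condition (1). Every subspace satisfying (1) is invariant, so all such maps are feasible. If $\rho_m>\rho_{m+1}$, then (1) forces $\mathrm{row}(A)=\mathrm{span}\{e_1,\dots,e_m\}$. □

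## B Stable Recovery

### B.1 Alternating Signs

To prove Theorem 2(a), let $\xi_n(x)=\operatorname{sgn}\sin(nx)$ and $h_n(Z)=\xi_n(Z_d)Z_{1:m}$. Since $m<d$, the factor $\xi_n(Z_d)$ is a fair sign independent of $Z_{1:m}$. Hence $h_n(Z)\sim\mathcal N(0,I_m)$ and $M_{h_n}=0$, which gives $s(h_n)=m$ and $D_{\rm lin}(h_n)=2m$.

Let $k$ be the $\mathcal N(0,1-\rho_d^2)$ density. From $\xi_n(x+\pi/n)=-\xi_n(x)$ we get

$$\big|\mathbb E[\xi_n(Z_d')\mid Z_d]\big|\le\tfrac12\int|k(y)-k(y+\pi/n)|\,dy\to0.$$

The latent coordinates evolve independently, so $\|Th_n\|_2\to0$. For any representation, $B_hh$ is the coordinatewise projection of $Th$ onto the span of the coordinates of $h$. Therefore $\|B_{h_n}\|_F^2+\epsilon_{h_n}=\|Th_n\|_2^2\to0$. □

### B.2 Fourth Moments on a Spectral Band

We use the following standard facts (see Janson, 1997). The Hermite polynomials are defined by $e^{t\cdot z-|t|^2/2}=\sum_\alpha\mathrm{He}_\alpha(z)t^\alpha/\alpha!$. The functions $\psi_\alpha=\mathrm{He}_\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $L^2$, and

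$$\partial_i\psi_\alpha=\sqrt{\alpha_i}\,\psi_{\alpha-e_i},\qquad T\psi_\alpha=\lambda_\alpha\psi_\alpha,\qquad\lambda_\alpha=\prod_i\rho_i^{\alpha_i}.$$

For a centered scalar function $q$, put $s(q)=\sum_{|\alpha|\ge2}\langle q,\psi_\alpha\rangle^2$. Then $s(h)=\sum_js(h_j)$.

**Lemma B.1** (Band inequality)**.** *Let $p=\sum_\alpha c_\alpha\psi_\alpha$ be a centered polynomial with $\|p\|_2=\sigma$. Suppose its modes have eigenvalues in $[\lambda_-,\lambda_+]$, where $\lambda_->\rho_1\lambda_+$. Then*

$$\mathbb Ep^4\ge3\sigma^4+\frac4d\,s(p)^2.$$

*Proof.* Define the Wick product by $\mathrm{He}_\alpha\diamond\mathrm{He}_\gamma=\mathrm{He}_{\alpha+\gamma}$ and bilinearity. By degree and parity in each variable, $\mathrm{He}_\alpha\mathrm{He}_\gamma-\mathrm{He}_{\alpha+\gamma}$ is a combination of modes $\alpha+\gamma-2\mu$ with nonzero $\mu\in\mathbb N_0^d$. The modes of $p^2-p\diamond p$ therefore have eigenvalues at least $\lambda_-^2/\rho_1^2>\lambda_+^2$, while those of $p\diamond p$ have eigenvalues at most $\lambda_+^2$. So the two functions are orthogonal. Since $p\diamond p$ is centered, $p^2-p\diamond p$ has mean $\sigma^2$, and

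$$\mathbb Ep^4\ge\sigma^4+\|p\diamond p\|_2^2.\tag{3}$$

Any four polynomials satisfy

$$\langle p_1\diamond p_2,\,p_3\diamond p_4\rangle=\sum_{\mu,\nu}\frac{\langle\partial^\mu p_1,\partial^\nu p_3\rangle\,\langle\partial^\nu p_2,\partial^\mu p_4\rangle}{\mu!\,\nu!}.\tag{4}$$

To see this, substitute the generating series $e^{t_j\cdot z-|t_j|^2/2}$ for $p_j$. The left side becomes $e^{(t_1+t_2)\cdot(t_3+t_4)}$, and the right side becomes $e^{t_1\cdot t_3+t_2\cdot t_4}\,e^{t_1\cdot t_4}\,e^{t_2\cdot t_3}$. These power series agree, and comparing coefficients gives (4).

Let $V$ be the covariance matrix of the variables $\partial^\mu p(Z)/\sqrt{\mu!}$, only finitely many of which are nonzero. Their means are $c_\mu$, so (4) reads

$$\|p\diamond p\|_2^2=\|cc^\top+V\|_F^2=\sigma^4+2c^\top Vc+\|V\|_F^2.$$

We have $c^\top Vc\ge0$, $V_{00}=\sigma^2$, and $\sum_iV_{e_ie_i}=\sum_{|\alpha|\ge2}|\alpha|c_\alpha^2\ge2s(p)$. Keeping only these $d+1$ diagonal entries and applying Cauchy-Schwarz gives $\|V\|_F^2\ge\sigma^4+4s(p)^2/d$. Substitution in (3) proves the lemma. □

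### B.3 Proof of Theorem 2(b)

Output rotations preserve all quantities in the statement, so assume $B_h=\mathrm{diag}(\beta_1,\dots,\beta_m)$. Since $h$ is centered, $b\le\beta_j\le\rho_1$. Hence $K\ge1$, $M\ge\kappa$, and $dD\ge8\kappa^3>16$.

Fix a coordinate $u=h_j$, and put $\beta=\beta_j$ and $\theta=(1-\rho_1)/2$. Let $p$ be the projection of $u$ onto the modes with $|\lambda_\alpha-\beta|\le\theta\beta$. Write $\sigma=\|p\|_2$ and $r=r_j=\|u-p\|_2$. By Parseval,

$$\sigma^2+r^2=1,\qquad r\le\|(T-\beta)u\|_2/(\theta b).\tag{5}$$

The retained modes satisfy $\rho_1^{|\alpha|}\ge\lambda_\alpha\ge b/2$. Thus $p$ is a centered polynomial of degree at most $K$, and Cauchy-Schwarz gives $\|p\|_6\le M$. Lemma B.1 applies because $(1-\theta)/(1+\theta)>1-2\theta=\rho_1$.

Coordinate projection does not increase $W_2$, so we can couple $u(Z)$ with a standard Gaussian $N$ such that $\|u-N\|_2\le\delta$. Also,

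$$\|p-\sigma u\|_2^2=2\sigma^2(1-\sigma)\le1-\sigma^2=r^2,$$

so $\|p-\sigma N\|_2\le\delta+r$. Lemma B.1, the factorization $x^4-y^4=(x-y)(x^3+x^2y+xy^2+y^3)$, and Hölder's inequality give

$$\frac4d\,s(p)^2\le\mathbb E\big[p^4-(\sigma N)^4\big]\le D(\delta+r).$$

Using $r^2\le\sqrt{\delta+r}$ and $dD>16$, we obtain

$$s(u)\le s(p)+r^2\le\tfrac34\sqrt{dD(\delta+r)}.$$

By (5) and Cauchy-Schwarz, the average of the $r_j$ is at most $\sqrt{\epsilon/m}/(\theta b)$. Summing over $j$ and using concavity of the square root proves (2).

Finally, the singular values $\tau_j$ of $M_h$ lie in $[0,1]$ by standardization. Taking $A$ to be a row-orthonormal polar factor of $M_h$ gives

$$D_{\rm lin}(h)\le2m-2\sum_j\tau_j\le2m-2\sum_j\tau_j^2=2s(h).\qquad\square$$

### B.4 Comparison with the Original Bound

This subsection only compares constants. Put $w=\log(1/\rho_1)$ and $v=\sqrt{8\epsilon/(mb^2)}$. Dropping nonnegative terms from Eqs. (23), (26) and (27) of Anonymous (2027) gives

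$$S_G\ge\min\Big\{m,\ m\sqrt{\tfrac23dD(\delta+v)+2dC_1v/w^2}\Big\},\qquad C_1\ge3M^4\log(2/b).$$

Since $b\le\rho_1$ and $D\le4M^4$, we have $C_1\ge\frac34wD$. The expression under the root is therefore at least $\frac23dD\big(\delta+v(1+1/w)\big)$. On the other hand, $1/(1-\rho_1)=1+1/(e^w-1)\le1+1/w$, so

$$(S/m)^2\le\tfrac9{16}\,dD\big(\delta+v(1+1/w)\big).$$

As $9/16<2/3$, we conclude that $s(h)\le\min\{m,S\}\le S_G$.
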